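# Optimal Convergence and Adaptation Times for Opportunistic Scheduling with Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

An opportunistic scheduler observes a random channel state in each slot and allocates rates to maximize a concave function of the users' average throughputs. The channel law is unknown and may change without notice. For smooth utilities, Neely (2019) showed that $O(\epsilon^{-1}\log\epsilon^{-1})$ slots suffice to come within $\epsilon$ of the optimum from a fresh start. His guarantee after a change needed $O(\epsilon^{-2})$ slots, and he left the optimal adaptation time open. We show that it is $\Theta(\epsilon^{-1}\log\epsilon^{-1})$. For non-smooth utilities such as max-min fairness, we show that both times are $\Theta(\epsilon^{-2})$ for the worst channel law. For a typical law, the convergence time is $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ and the adaptation time is $\epsilon^{-3/2}$ up to one logarithmic factor. Thus, without smoothness, adapting is polynomially slower than learning from scratch.

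## 1 Introduction

Many systems share a randomly varying resource among several users. For example, a cellular base station measures its channels in every slot and then decides whom to serve and at what rate. Its performance is a non-linear function of the average throughputs, such as a sum of logarithms or the throughput of the worst user. The channel statistics are not known in advance, and they change as the users move.

Two quantities describe the speed of a scheduler. The *convergence time* is the number of slots needed from the start for the utility of the mean throughput to be within $\epsilon$ of the optimum. The *adaptation time* is the length needed for a window that begins at an arbitrary slot, whatever the channel did earlier.

The two goals appear to conflict. The proportional fair scheduler weights its whole past equally, so it converges quickly but reacts more slowly as it ages. Forgetting at rate $\gamma$ leads to an error bound of order $\gamma+1/(\gamma T)$ on a window of length $T$, which is $T^{-1/2}$ at best.

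Neely (2019) proved these two guarantees for smooth utilities and raised the question of optimal adaptation. Neely (2020) then showed that the convergence time $\epsilon^{-1}\log\epsilon^{-1}$ cannot be improved. To our knowledge, the adaptation time has remained between $\epsilon^{-1}\log\epsilon^{-1}$ and $\epsilon^{-2}$. For general Lipschitz utilities, the same gap has remained for the convergence time as well.

Our starting point is the method of Agarwal and Aggarwal (2019). They optimize a concave function of several average rewards by solving a convex program over steady-state frequencies in a learned model, and they analyze it under a Dirichlet prior. In a scheduling problem, the value of this program is a concave function of the channel law. It is therefore twice differentiable almost everywhere, even when the utility is not smooth. We give a model-based scheduler whose error depends only on this value function. We also give a model-free scheduler that combines gradient schedulers started at different times.

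The table lists the resulting times. "Typical" refers to the error averaged over a uniformly random channel law. The upper bounds in that row also hold for every Dirichlet prior and for almost every fixed law.

| Utility and channel law | Convergence time | Adaptation time |
|---|---|---|
| Smooth, worst law | $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ (Neely) | $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ (Theorem 3) |
| Lipschitz, typical law | $\Theta(\epsilon^{-1}\log\epsilon^{-1})$ (Theorem 1) | $\tilde\Theta(\epsilon^{-3/2})$ (Theorems 2, 5) |
| Lipschitz, worst law | $\Theta(\epsilon^{-2})$ (Theorem 4) | $\Theta(\epsilon^{-2})$ (Theorem 4) |

The logarithmic lower bounds and the $O(\epsilon^{-2})$ upper bounds were known. The contributions of this paper are:

- A scheduler with optimal adaptation time for every smooth concave utility, which answers Neely's question.
- A scheduler that improves on $\epsilon^{-2}$, in both convergence and adaptation, for every Lipschitz concave utility and almost every channel law.
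- A converse showing that $\epsilon^{-2}$ is necessary in the worst case, already for max-min fairness with two users.
- A converse that separates adaptation from convergence on a single two-user system.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 present the model-based and model-free algorithms. Section 6 proves the converses, and Section 7 concludes.

## 2 Related Work

Gradient schedulers, including the proportional fair rule, are asymptotically optimal (Kushner and Whiting, 2004; Stolyar, 2005). For non-decreasing Lipschitz concave utilities, drift-plus-penalty has convergence and adaptation times $O(\epsilon^{-2})$ (Neely, 2010, 2019). For smooth utilities, error $O(\log T/T)$ from a fresh start was obtained by Agrawal and Devanur (2015) and Neely (2019). Neely (2020) proved the matching converse by a reduction to Bernoulli estimation. Our second lower-bound system borrows his parabolic rate region.

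Faster rates for non-smooth problems are known under assumptions on the dual function. Supittayapornpong and Neely (2015) obtain times $O(\epsilon^{-1})$ and $O(\epsilon^{-3/2})$ with a unique multiplier and a local growth condition, for averages taken after a transient phase. Huang, Liu and Hao (2014) use an empirical channel law to speed up the convergence of the multipliers. We make no assumption on the dual, and our windows include the transient.

Agarwal and Aggarwal (2019) and Cheung (2019) study concave objectives in a fixed unknown Markov decision process, with errors of order $T^{-1/2}$ or larger. Their dynamics are more general than ours, since actions affect the state. They do not consider adaptation to a change.

Several of our tools come from elsewhere. Kesselheim et al. (2014) solve a program on all requests seen so far, including the current one, and analyze it by exchangeability. Restarting after a failed test is standard (Bifet and Gavaldà, 2007). Our model-free algorithm uses the soft minimum of Vovk (1990) and the weight sharing of Herbster and Warmuth (1998). It starts one learner in each slot, following Hazan and Seshadhri (2009). Lemma 4 is a form of the link between curvature and mixability found by van Erven, Reid and Williamson (2012). Our converses use a change of measure in the manner of Brown and Low (1996).

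## 3 Problem Formulation

There are $K$ users and a finite set $\mathcal S$ of $S$ channel states. Each state $s$ has a non-empty compact set $\Gamma_s\subset[0,1]^K$ of rate vectors. In slot $t=1,2,\dots$, the scheduler observes $S_t$ and selects $r_t\in\Gamma_{S_t}$. It may use $S_1,\dots,S_t$ and private randomness. Its decisions do not affect the channel. It knows the rate sets and the utility $f:[0,1]^K\to\mathbb R$, but not the channel law.

**Assumption 1.** The function $f$ is concave, and $|f(x)-f(y)|\le L\|x-y\|_\infty$ for all $x,y$.

Max-min fairness, $f(x)=\min_kx_k$, satisfies this with $L=1$. Our algorithms do not need $f$ to be monotone. All utilities in our converses are non-decreasing.

For a law $q$ on $\mathcal S$, the steady-state program is

$$V(q)=\max\Big\{f\Big(\sum_s y_s\Big):\ y_s\in q(s)\,\mathrm{conv}(\Gamma_s)\ \text{ for all } s\Big\}.\tag{1}$$

Fix an optimal solution $y_s=q(s)x_s(q)$ with $x_s(q)\in\mathrm{conv}(\Gamma_s)$, and let $\lambda(q)=\sum_sy_s$. Let $\pi_q(\cdot|s)$ be a finitely supported distribution on $\Gamma_s$ with mean $x_s(q)$.

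The constraints in (1) are jointly convex in $(q,y)$, so $V$ is concave. Using the policy $\pi_q$ under another law $q'$, and conversely, gives

$$|V(q)-V(q')|\le L\,\mathrm{TV}(q,q')=\tfrac L2\|q-q'\|_1.\tag{2}$$

We call the slots $t_0+1,\dots,t_0+T$ a *$p$-window* if their states are i.i.d. with law $p$ and independent of the earlier states. The earlier states may have any joint law, and the scheduler is not told $t_0$. With $\bar r$ the average of $r_t$ over the window, the gap is

$$g(t_0,T)=V(p)-f(\mathbb E[\bar r]).$$

This is Neely's criterion. The gap is non-negative, and a scheduler that knows $p$ makes it zero by playing $\pi_p$.

**Definition 1.** The convergence gap and the adaptation gap of a scheduler at length $N$ are

$$G^c_N(p)=\sup_{T\ge N}g(0,T),\qquad G^a_N(p)=\sup_{t_0\ge0,\ T\ge N}g(t_0,T).$$

The second supremum also ranges over all laws of the earlier states.

The scheduler may be tuned to $N$, but not to $p$. The convergence and adaptation times are the least $N$ for which the corresponding gap can be made at most $\epsilon$. Both gaps are suprema of continuous functions of $p$, so they are measurable. Clearly $G^c_N\le G^a_N$.

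## 4 Model-based Algorithm

A natural rule is to estimate $p$ from past slots and solve (1). The difficulty is that $f$ may have kinks and $\pi_q$ may be discontinuous in $q$, so a small estimation error can have a first-order cost. We avoid this by including the current state in the estimate. Conditioned on that estimate, the current state has exactly the estimated law.

### 4.1 Algorithm Description

The algorithm proceeds in runs. It has a frame length $B$ and a threshold $H$. Let $e_s$ denote the unit vector of state $s$.

**Algorithm 1 (Model-Based Scheduler).** Start a run at slot 1. In each slot $t$:

1. Observe $S_t$. Let $q_t$ be the empirical law of the states in the current run, including $S_t$.
2. Solve (1) for $q_t$ and draw $r_t\sim\pi_{q_t}(\cdot|S_t)$.
3. Set $\Delta_t=(e_{S_t}-q_t,\ r_t-\lambda(q_t))\in[-1,1]^{S+K}$. Let $D_t$ be the sum of these vectors over the current run.
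4. If $\|D_t\|_\infty>H$ or $B$ divides $t$, start a new run at slot $t+1$.

With $B=H=\infty$ there is a single run. We use that setting for convergence and finite values for adaptation.

### 4.2 Convergence Time

We first show that the algorithm receives, on average, the rates that its model predicts. The gap then reduces to the loss in Jensen's inequality for $V$.

**Lemma 1.** Suppose $B=H=\infty$ and the states are i.i.d. For every $n$, the reversed sequence $\Delta_n,\Delta_{n-1},\dots,\Delta_1$ is a martingale difference sequence. In particular, $\mathbb E[r_j]=\mathbb E[\lambda(q_j)]$.

*Proof Sketch.* Given $q_j$ and all later slots, the first $j$ states are in uniformly random order. Appendix A.1 has the full proof.

Let $\hat p_j$ be the empirical law of $j$ independent draws from $p$, and define

$$J_j(p)=V(p)-\mathbb E[V(\hat p_j)].$$

**Lemma 2.** The sequence $J_j(p)$ is non-negative and non-increasing in $j$. Further:

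(a) For Lebesgue-almost every $p$, there is $\kappa(p)<\infty$ such that $J_j(p)\le\kappa(p)/j$ for all $j$.

(b) If $p$ has a Dirichlet prior whose parameters sum to $\alpha_0$, then $\mathbb E[J_j(p)]\le L\alpha_0/(j+\alpha_0)$.

(c) For every $p$, $J_j(p)\le\frac L2\sqrt{S/j}$.

*Proof Sketch.* Part (a) uses the second-order differentiability of concave functions. Part (b) compares the posterior mean with the empirical law. Appendix A.2 has the full proof.

**Theorem 1.** Under Assumption 1, Algorithm 1 with $B=H=\infty$ satisfies $G^c_N(p)\le\frac1N\sum_{j\le N}J_j(p)$ for every $N$. Consequently:

(a) For almost every $p$, $G^c_N(p)\le\kappa(p)(1+\log N)/N$.

(b) Under a Dirichlet prior, $\mathbb E[G^c_N(p)]\le L\alpha_0\log(1+N/\alpha_0)/N$.

(c) For every $p$, $G^c_N(p)\le L\sqrt{S/N}$.

*Proof.* By Lemma 1 and the concavity of $f$,

$$f(\mathbb E[\bar r])=f\Big(\frac1T\sum_{j\le T}\mathbb E[\lambda(q_j)]\Big)\ge\frac1T\sum_{j\le T}\mathbb E[V(q_j)]=V(p)-\frac1T\sum_{j\le T}J_j(p).$$

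Since $J_j(p)$ is non-increasing, its average over $j\le T$ is largest at $T=N$ among $T\ge N$. Summing the bounds of Lemma 2 gives (a)–(c). ∎

### 4.3 Adaptation Time

A window may begin in the middle of a run whose data come from another law. Without the test in step 4, that run could lose a constant in each of $B$ slots. The test reduces its loss to order $H$. For an integer $B\ge2$, set

$$H=\sqrt{2B\log\big(2(S+K)B^2\big)}.\tag{3}$$

For a $p$-window starting at $t_0+1$, let $I_0$ be the set of its slots that lie in the run containing slot $t_0+1$. Every $D_t$ has norm at most $H+1$, so

$$\Big\|\sum_{t\in I_0}\Delta_t\Big\|_\infty\le2H+2.\tag{4}$$

**Lemma 3.** For any law of the earlier states, $\mathbb E\big[\sum_{t\in I_0}\|q_t-p\|_1\big]\le4SH$.

*Proof Sketch.* In each coordinate, the error caused by the old data has a fixed sign, so it cannot cancel in (4). Appendix A.3 has the full proof.

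**Theorem 2.** Under Assumption 1, Algorithm 1 with $2\le B\le N$ and $H$ as in (3) satisfies

$$G^a_N(p)\le\frac{5LSH}{N}+\frac3B\Big(L+\sum_{j\le B}J_j(p)\Big).\tag{5}$$

With $B=\lceil N^{2/3}(\log N)^{1/3}\rceil$, this is $O\big((\log N/N)^{2/3}\big)$ for almost every $p$, and also on average under any Dirichlet prior. The constant depends on the system and on $p$ or the prior.

*Proof.* Fix a $p$-window of length $T\ge N$. Cut the slots after $I_0$ into pieces at the multiples of $B$. There are at most $T/B+2\le3T/B$ pieces. Each piece begins with a new run, and its length $n\le B$ is determined before its first slot. The end of $I_0$ is a stopping time. Hence, given the history before a piece, the states in that piece are i.i.d. with law $p$.

Within a piece, couple the algorithm with a copy that ignores the test. By Lemma 1, the Azuma–Hoeffding inequality, and a union bound over slots and coordinates, the two differ with probability at most

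$$2(S+K)B\,e^{-H^2/(2B)}=1/B.$$

Let $\mu_j=\mathbb E[\lambda(\hat p_j)]$. By Lemma 1, the conditional expected total rate of the piece is therefore within $n/B\le1$ of $\sum_{j\le n}\mu_j$ in each coordinate.

Define $y_t=\lambda(q_t)$ for $t\in I_0$, and $y_t=\mu_j$ in the $j$-th slot of any later piece. Together with (4), the preceding bound gives

$$\Big\|\sum_t\mathbb E[r_t-y_t]\Big\|_\infty\le2H+2+\frac{3T}B.\tag{6}$$

For $t\in I_0$, Equation (2) gives $f(y_t)=V(q_t)\ge V(p)-\frac L2\|q_t-p\|_1$. Concavity gives $f(\mu_j)\ge V(p)-J_j(p)$. Thus

$$Tf\Big(\frac1T\sum_t\mathbb E[y_t]\Big)\ge\sum_t\mathbb E[f(y_t)]\ge TV(p)-2LSH-\frac{3T}B\sum_{j\le B}J_j(p),\tag{7}$$

where the first inequality is Jensen's and the second uses Lemma 3 and $J_j\ge0$.

Combine (6) and (7) using the Lipschitz property. Since $H\ge2$, we have $2H+2+2SH\le5SH$, and (5) follows.

In the cases (a) and (b) of Lemma 2, the sum in (5) is $O(\log B)$. The bound is then $O(\sqrt{B\log B}/N+\log B/B)$, and the stated choice of $B$ completes the proof. ∎

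Theorem 2 corresponds to an adaptation time of $O(\epsilon^{-3/2}\log\epsilon^{-1})$.

## 5 Model Free Algorithm

For smooth utilities we can adapt faster, for every channel law and without estimating it. Write $\ell_z(x)=f(z)+\langle\nabla f(z),x-z\rangle$ for the tangent plane at $z$.

**Assumption 2.** The function $f$ is continuously differentiable, and there is $\beta>0$ such that $\ell_z(x)-f(x)\le\frac\beta2\|x-z\|_\infty^2$ for all $x,z\in[0,1]^K$.

If the gradient is $G$-Lipschitz in the Euclidean norm, this holds with $\beta=GK$. No extension of $f$ outside the cube is needed.

### 5.1 Algorithm Description

A gradient scheduler started at slot $u$ maximizes $\ell_z$, where $z$ is the average rate since $u$. We do not know which starting slot matters, so we maximize a weighted soft minimum of these planes.

**Algorithm 2 (Model Free Scheduler).** Fix $N\ge2$ and $\eta=4/\beta$. In slot $t$, the active starting slots are $U_t=\{\max(1,t-N+1),\dots,t\}$.

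1. Set $w_{t,t}=1/N$ and $z_{t,t}=0$. For active $u<t$, let $z_{u,t}$ be the average of $r_u,\dots,r_{t-1}$.
2. Observe $S_t$ and choose $r_t\in\Gamma_{S_t}$ to maximize
$$\Lambda_t(x)=-\frac1\eta\log\sum_{u\in U_t}w_{u,t}\exp\big(-\eta\,\ell_{z_{u,t}}(x)\big).$$
3. For $u\in U_t$, set
$$\tilde w_{u,t}=w_{u,t}\exp\big(\eta\Lambda_t(r_t)-\eta\,\ell_{z_{u,t}}(r_t)\big),\qquad w_{u,t+1}=(1-1/N)\,\tilde w_{u,t}.$$

Evaluating one candidate rate takes $O(NK)$ operations. By the definition of $\Lambda_t$, the weights $\tilde w_{u,t}$ sum to one. Hence the active weights $w_{u,t}$ always sum to at most one.

### 5.2 Adaptation Time

We bound $\Lambda_t(r_t)$ from both sides. Its expectation is at least $V(p)$ in every slot of a $p$-window. Its sum over any short interval exceeds the realized utility by at most a logarithmic term.

**Lemma 4.** Let $X$ be finitely supported in $[0,1]^K$ with mean $\mu$. For any fixed points $z_u\in[0,1]^K$ and positive weights of total at most one, the soft minimum $\Lambda$ of step 2 satisfies $\mathbb E[\Lambda(X)]\ge f(\mu)$.

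*Proof Sketch.* Shifting the mean of $X$ costs relative entropy, and by Pinsker's inequality this cost dominates the curvature of $f$. Appendix A.4 has the full proof.

**Lemma 5.** For every sequence of states and every interval $I$ of $n\le N$ slots, with average rate $\bar r_I$,

$$\sum_{t\in I}\Lambda_t(r_t)\le nf(\bar r_I)+\tfrac34\beta(1+\log N).$$

*Proof Sketch.* The weight created at the start of $I$ never exceeds one, and its tangent planes telescope. Appendix A.5 has the full proof.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 satisfies, for every $p$,

$$G^a_N(p)\le\frac{3\beta(1+\log N)}{2N}.$$

The same bound holds for $V(p)-\mathbb E[f(\bar r)]$ on every $p$-window of length at least $N$.

*Proof.* Let $t$ lie in a $p$-window of length $T\ge N$. Given the earlier slots, $\Lambda_t$ is a fixed function and $S_t$ has law $p$. A vector $X\sim\pi_p(\cdot|S_t)$ lies in $\Gamma_{S_t}$ and has mean $\lambda(p)$. The choice of $r_t$ and Lemma 4 give

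$$\mathbb E[\Lambda_t(r_t)]\ge\mathbb E[\Lambda_t(X)]\ge V(p).\tag{8}$$

Split the window into $\lceil T/N\rceil\le2T/N$ intervals of length at most $N$. Lemma 5 and concavity give, on every path,

$$\frac1T\sum_t\Lambda_t(r_t)\le f(\bar r)+\frac{3\beta(1+\log N)}{2N}.\tag{9}$$

Take expectations in (9), apply (8), and use $\mathbb E[f(\bar r)]\le f(\mathbb E[\bar r])$. ∎

The bound depends neither on the number of channel states nor on the age $t_0$ of the system. It gives adaptation time $O(\epsilon^{-1}\log\epsilon^{-1})$. Since (9) holds on every path, we can also allow channels with memory.

**Corollary 1.** Suppose that, for every $t>t_0+M$, the law of $S_t$ given $S_1,\dots,S_{t-M}$ is within $1/N$ of $p$ in total variation. Run a separate copy of Algorithm 2 on each residue class of slots modulo $M$. Then the window of length $T\ge MN$ starting at $t_0+1$ satisfies

$$V(p)-\mathbb E[f(\bar r)]\le\frac{3\beta(1+\log N)+4L}{2N}.$$

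*Proof.* Each copy receives at least $N$ slots of the window. Thus (9) holds for each copy, and by concavity for the whole window. The function $\Lambda_t$ is determined by $S_1,\dots,S_{t-M}$. It varies by at most $L$ on the cube, because each tangent plane does. So (8) holds with an error of at most $L/N$ for $t>t_0+M$, and of at most $L$ in the first $M$ slots. The average error is at most $2L/N$. ∎

For a Markov channel with a known geometric mixing bound, $M=O(\log N)$ suffices. The adaptation time is then $O(\epsilon^{-1}\log^2\epsilon^{-1})$.

## 6 Converse Results

We use two systems with two users and $\mathcal S=\{0,1\}$. A channel law is identified with $p=\mathbb P(S_t=1)$. Unless stated otherwise, $f(x)=\min(x_1,x_2)$.

### 6.1 Max-Min Fairness with an ON/OFF Channel

Let $\Gamma_0=\{(0,1)\}$ and $\Gamma_1=\{(1,0),(0,1)\}$. User 2 can always be served, and user 1 can be served only in state 1.

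For the realized utility $\mathbb E[f(\bar r)]$, a loss of order $N^{-1/2}$ follows from the central limit theorem. That argument does not apply to $f(\mathbb E[\bar r])$, where fluctuations average out. We must show that the bias is large.

**Theorem 4.** For every $N$ and every scheduler in this system, $\sup_pG^c_N(p)\ge\dfrac1{20\sqrt N}$.

*Proof.* Let $U\ge0$ be the fraction of the first $N$ slots in which the state is 1 and user 2 is served. Let $u(p)=\mathbb E_p[U]$. The mean rates are $(p-u(p),\,1-p+u(p))$, and $V(p)=\min(p,\frac12)$. Hence

$$g(0,N)=\big|u(p)-(p-\tfrac12)_+\big|.\tag{10}$$

Let $\delta=1/(4\sqrt N)$, and consider

$$p_0=\tfrac12,\qquad p_1=\tfrac12+\delta,\qquad p_2=\tfrac12+\frac{2\delta}{1+4\delta^2}.$$

Let $P_i(\omega)$ be the probability of $\omega\in\{0,1\}^N$ under $p_i$. We have $p_1^2=(1+4\delta^2)p_0p_2$, and the same identity holds for the complementary probabilities. Therefore $P_1(\omega)^2=(1+4\delta^2)^NP_0(\omega)P_2(\omega)$.

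The function $\mathbb E[U|\omega]$ is non-negative and does not depend on $p$. The Cauchy–Schwarz inequality gives

$$u(p_1)^2\le(1+4\delta^2)^Nu(p_0)u(p_2)\le1.3\,u(p_0)u(p_2).\tag{11}$$

Suppose all three gaps are at most $\delta/5$. By (10), $u(p_0)\le0.2\delta$, $u(p_1)\ge0.8\delta$ and $u(p_2)\le2.2\delta$. Then (11) gives $0.64\le0.572$, a contradiction. ∎

### 6.2 Max-Min Fairness with a Curved Rate Region

Now the scheduler chooses $a_t\in[0,1]$ and receives

$$r_t=\Big(\frac12-\frac{a_t^2}{16}\Big)(1,1)+\frac{a_t-S_t}4\,(1,-1).\tag{12}$$

On a $p$-window of length $T$, define

$$b=\frac1T\sum_t\mathbb E[a_t-p],\qquad v=\frac1T\sum_t\mathbb E[(a_t-p)^2].$$

Then $f(\mathbb E[\bar r])=\frac12-\frac1{16}(p^2+2pb+v)-\frac14|b|$. The optimal choice is $a_t=p$, so $V(p)=\frac12-\frac{p^2}{16}$ and

$$g(t_0,T)\ge\frac v{16}+\frac{|b|}8.\tag{13}$$

Here $J_j(p)=p(1-p)/(16j)$. Theorem 1 thus gives $G^c_N(p)\le(1+\log N)/(64N)$ for *every* $p$.

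Adaptation is slower. To keep $b$ small after a change, the scheduler must follow recent observations. This makes $v$ large even when nothing changes.

**Theorem 5.** For every $N$ and every scheduler in system (12), the set

$$\big\{p\in[0,1]:\ G^a_N(p)\ge N^{-2/3}/2304\big\}$$

has Lebesgue measure at least $1/8$.

*Proof.* Let $m=\lfloor N^{2/3}\rfloor$ and $\delta=1/(3\sqrt m)$. Fix $p\in[\frac14,\frac12]$, and set

$$p'=p+\delta,\qquad R=N\max\{G^a_N(p),G^a_N(p')\}.$$

We show that $R\ge N^{1/3}/2304$. This is immediate if $R>\sqrt m/144$, since $m\ge N^{2/3}/2$. So assume $R\le\sqrt m/144$.

Fix a block $I=\{t_0+1,\dots,t_0+m\}$. Under $P$, let all states be i.i.d. with parameter $p$. Under $P'$, let the parameter change to $p'$ after slot $t_0$.

Under $P'$, the intervals $(t_0,\,t_0+m+N]$ and $(t_0+m,\,t_0+m+N]$ are both $p'$-windows. The first has length between $N$ and $2N$, and the second has length $N$. Apply the bound on $|b|$ in (13) to each and subtract:

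$$\Big|\sum_{t\in I}\mathbb E_{P'}[a_t-p']\Big|\le16R+8R\le\frac{\sqrt m}6.$$

With $Y=\sum_{t\in I}(a_t-p)$, this gives $\mathbb E_{P'}[Y]\ge m\delta-\sqrt m/6=\sqrt m/6$.

The variable $Y$ depends only on private randomness and the states up to the end of $I$. On these variables, the likelihood ratio of $P'$ to $P$ has second moment

$$\Big(1+\frac{\delta^2}{p(1-p)}\Big)^m\le e^{16/27}<2.$$

Two applications of the Cauchy–Schwarz inequality give

$$\frac m{36}\le2\,\mathbb E_P[Y^2]\le2m\sum_{t\in I}\mathbb E_P[(a_t-p)^2].$$

So every block contributes at least $1/72$ to the total squared error under the unchanged law $P$. The first $N$ slots contain $\lfloor N/m\rfloor\ge N^{1/3}/2$ disjoint blocks. By (13),

$$R\ge NG^a_N(p)\ge\frac1{16}\cdot\frac1{72}\cdot\frac{N^{1/3}}2=\frac{N^{1/3}}{2304}.$$

Thus, for every $p\in[\frac14,\frac12]$, either $p$ or $p+\delta$ belongs to the stated set. The set has measure at least $1/8$. ∎

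In particular, the adaptation gap is $\Omega(N^{-2/3})$ on average under the uniform prior. Also, by the reverse Fatou lemma, any sequence of schedulers has $\limsup_NN^{2/3}G^a_N(p)>0$ on a set of measure at least $1/8$. The exponent in Theorem 2 is therefore optimal in both senses.

### 6.3 The Logarithmic Converse

The remaining lower bounds in the table are due to Neely (2020). We record a version at fixed $N$, so that it covers schedulers tuned to $N$.

**Proposition 1.** In system (12), take either the max-min utility or the smooth utility $f(x)=\frac12(x_1+x_2)-\frac14(x_1-x_2)^2$. Every scheduler satisfies

$$\int_0^1G^c_N(p)\,dp\ge\frac1{384N}\sum_{t=1}^N\frac1{t+2}.$$

*Proof.* Under the uniform prior, the expected posterior variance of $p$ after $t$ observations is $1/(6(t+2))$. This bounds the mean squared error of any estimator from below. For the max-min utility, apply this to the estimator $a_t$ in (13).

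For the smooth utility, let $\bar a$ be the average action. Direct expansion gives

$$f(\mathbb E[\bar r])=\frac12-\frac{p^2}{32}-\frac1{16N}\sum_{t\le N}\mathbb E\big[(a_t-\tfrac p2)^2\big]-\frac1{16}\big(\mathbb E[\bar a]-\tfrac p2\big)^2.$$

Thus $V(p)=\frac12-\frac{p^2}{32}$. The claim follows by applying the same bound to the estimator $2a_t$. ∎

## 7 Conclusion

This paper determines how quickly an opportunistic scheduler can adapt to an unknown change in the channel law. For smooth utilities, adaptation takes the same order of time as convergence from a fresh start. For Lipschitz utilities, the classical time $\epsilon^{-2}$ is optimal in the worst case. For typical laws, convergence takes $\epsilon^{-1}\log\epsilon^{-1}$ slots, while adaptation takes between $\epsilon^{-3/2}$ and $\epsilon^{-3/2}\log\epsilon^{-1}$.

We have not closed this last logarithmic factor. Other directions are the extension of Theorems 1 and 2 to Markov channels, and systems in which decisions affect the state.

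## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

For $1\le j\le n$, let $\mathcal G_j$ be generated by $q_j$ and $(S_i,r_i)_{j<i\le n}$. Let $\mathcal G_0$ be generated by all $n$ slots. Since $q_j$ is determined by $q_{j-1}$ and $S_j$, we have $\mathcal G_j\subseteq\mathcal G_{j-1}$, and $\Delta_j$ is $\mathcal G_{j-1}$-measurable.

The slots after $j$ depend on the first $j$ slots only through $q_j$. Hence the law of $(S_j,r_j)$ given $\mathcal G_j$ equals its law given $q_j$. By exchangeability, $S_j$ then has law $q_j$. Given $S_j$ as well, $r_j$ has mean $x_{S_j}(q_j)$. Therefore

$$\mathbb E[e_{S_j}|\mathcal G_j]=q_j,\qquad\mathbb E[r_j|\mathcal G_j]=\sum_sq_j(s)x_s(q_j)=\lambda(q_j).$$

That is, $\mathbb E[\Delta_j|\mathcal G_j]=0$. ∎

### A.2 Proof of Lemma 2

We have $\mathbb E[\hat p_j]=p$, and exchangeability gives $\mathbb E[\hat p_j|\hat p_{j+1}]=\hat p_{j+1}$. Jensen's inequality for $V$ gives $J_j\ge J_{j+1}\ge0$.

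(a) Alexandrov's theorem states that a concave function on an open convex set has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). Apply it to $V$ on the relative interior of the simplex. Since $V$ is bounded, at each such point $p$ there are a vector $h$ and a number $\kappa(p)\in[0,\infty)$ with

$$V(q)\ge V(p)+\langle h,q-p\rangle-\kappa(p)\|q-p\|_2^2\quad\text{for all laws }q.$$

Set $q=\hat p_j$ and take expectations. The linear term vanishes, and $\mathbb E\|\hat p_j-p\|_2^2\le1/j$.

(b) Let $\alpha$ be the parameter vector of the prior. The posterior mean after $j$ draws is $\tilde p=(j\hat p_j+\alpha)/(j+\alpha_0)$. Conditional Jensen gives $\mathbb E[V(p)]\le\mathbb E[V(\tilde p)]$. Since $\mathrm{TV}(\tilde p,\hat p_j)\le\alpha_0/(j+\alpha_0)$, the claim follows from (2).

(c) Use (2) and $\mathbb E\|\hat p_j-p\|_1\le\sum_s\sqrt{p(s)/j}\le\sqrt{S/j}$. ∎

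### A.3 Proof of Lemma 3

Condition on the history up to slot $t_0$. Suppose the run containing slot $t_0+1$ has $j_0\ge0$ earlier slots. Let $n=|I_0|$, which is a stopping time bounded by $B'=\min(B,T)$.

Fix a state $s$. Let $c$ be the sum of $\mathbf 1\{S_t=s\}-p(s)$ over the $j_0$ earlier slots. Let $\xi_i$ be the same sum over slots $t_0+1,\dots,t_0+i$. For $i\le n$,

$$q_{t_0+i}(s)-p(s)=\frac{c+\xi_i}{j_0+i}.$$

Put $W=\sum_{i\le B'}|\xi_i|/i$. The terms $c/(j_0+i)$ have a common sign, so

$$\sum_{t\in I_0}|q_t(s)-p(s)|\le\Big|\sum_{i\le n}\frac c{j_0+i}\Big|+W\le\Big|\sum_{t\in I_0}\big(q_t(s)-p(s)\big)\Big|+2W.$$

The last sum equals $\xi_n-\sum_{t\in I_0}(\mathbf 1\{S_t=s\}-q_t(s))$. By (4), its absolute value is at most $|\xi_n|+2H+2$.

The increments of the martingale $\xi_i$ have conditional variance at most $1/4$. Optional stopping gives $\mathbb E|\xi_n|\le\sqrt B/2$. Also, $\mathbb E[W]\le\sum_{i\le B}1/(2\sqrt i)\le\sqrt B$. Therefore

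$$\mathbb E\sum_{t\in I_0}|q_t(s)-p(s)|\le2H+2+\tfrac52\sqrt B\le4H,$$

where the last step uses $B\ge2$ and $H\ge\sqrt{2B\log16}\ge2\sqrt B$. Summing over $s$ completes the proof. ∎

### A.4 Proof of Lemma 4

Fix $z$, let $P$ be the law of $X$, and set $Z=\mathbb E[\exp(\eta\ell_\mu(X)-\eta\ell_z(X))]$. Let $Q$ have density $\exp(\eta\ell_\mu-\eta\ell_z)/Z$ with respect to $P$, and let $\mu'\in[0,1]^K$ be its mean. Since the tangent planes are affine,

$$\log Z=\eta\big(\ell_\mu(\mu')-\ell_z(\mu')\big)-\mathrm{KL}(Q\|P).$$

Concavity and Assumption 2 give

$$\ell_z(\mu')\ge f(\mu')\ge\ell_\mu(\mu')-\tfrac\beta2\|\mu'-\mu\|_\infty^2.$$

We have $\|\mu'-\mu\|_\infty\le\mathrm{TV}(Q,P)$ and $\eta\beta/2=2$. Hence $\log Z\le2\,\mathrm{TV}(Q,P)^2-\mathrm{KL}(Q\|P)\le0$ by Pinsker's inequality.

Now write

$$\Lambda(X)=\ell_\mu(X)-\frac1\eta\log\sum_uw_u\exp\big(\eta\ell_\mu(X)-\eta\ell_{z_u}(X)\big).$$

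The first term has mean $f(\mu)$. The sum inside the logarithm has mean at most one, so by Jensen's inequality its logarithm has mean at most zero. ∎

### A.5 Proof of Lemma 5

Let $I=\{u,\dots,u+n-1\}$. The starting slot $u$ is active throughout $I$. Unrolling step 3 gives

$$1\ge\tilde w_{u,u+n-1}=\frac1N\Big(1-\frac1N\Big)^{n-1}\exp\Big(\eta\sum_{t\in I}\big(\Lambda_t(r_t)-\ell_{z_{u,t}}(r_t)\big)\Big).$$

Since $(1-1/N)^{N-1}\ge1/e$,

$$\sum_{t\in I}\Lambda_t(r_t)\le\sum_{t\in I}\ell_{z_{u,t}}(r_t)+\frac\beta4(1+\log N).\tag{14}$$

For $t\in I$, put $j=t-u+1$ and $z=z_{u,t}$. The average of $r_u,\dots,r_t$ is $z'=z+(r_t-z)/j$, and $\|z'-z\|_\infty\le1/j$. By Assumption 2,

$$jf(z')\ge j\ell_z(z')-\frac\beta{2j}=(j-1)f(z)+\ell_z(r_t)-\frac\beta{2j}.$$

Summing over $j=1,\dots,n$ gives

$$\sum_{t\in I}\ell_{z_{u,t}}(r_t)\le nf(\bar r_I)+\frac\beta2(1+\log n).$$

Together with (14), this proves the lemma. ∎
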